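\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sgn}{{\rm sgn}}

\begin{document}

\title{A Note on the Reverse Entropy/Influence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller, Mossel and Schlank extended the entropy/influence conjecture to the biased measure $\mu_p$, and showed that the extension is tight for the property of containing a clique. We ask how spread out the spectrum of \emph{every} Boolean function must be. For fixed $0<p<1/2$ and $0<w<2/\pi$, we prove that the least number of coefficients of level at least $k$ on which a Boolean function can have Fourier weight $w$ is $\exp(\kappa(p)k+O(k^{1/3}))$, where $\kappa(p)$ is the minimum of an explicit function of one variable. For small $w$, the order of the error term is exact. The constant is strictly larger than the one given by the bound on a single coefficient, and strictly smaller than the one given by parity. We also prove that the spectral entropy is at least $4p(1-p)\kappa(p)$ times the total influence. This constant is optimal for complex functions of modulus one. For Boolean functions we leave the optimal constant open, but show that parity does not attain it when $p\le 1/20$.
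\end{abstract}

\section{Introduction}

\begin{definition}
Let $\{0,1\}^n_p$ be the discrete cube with the measure $\mu_p$, under which the coordinates are independent and equal $1$ with probability $p$. Put
\[
u(x)=\frac{x-p}{\sqrt{p(1-p)}},\qquad u_S(x)=\prod_{i\in S}u(x_i).
\]
The Fourier coefficients of $f:\{0,1\}^n_p\to\mathbb{C}$ are $\hat f(S)=\E[fu_S]$. We call $|S|$ the level of $\hat f(S)$, and $\sum_{S\in\B}|\hat f(S)|^2$ the weight of $f$ on the family $\B$.
\end{definition}

Throughout, $0<p<1/2$ and $q=4p(1-p)$.\footnote{The case $p>1/2$ is obtained by exchanging $0$ and $1$.} Logarithms are natural, $h(t)=-t\log t-(1-t)\log(1-t)$, and Boolean functions take values in $\{-1,1\}$.

\begin{definition}
The spectral entropy and the mean level of $f$ are
\[
\Ent_p(f)=\sum_S|\hat f(S)|^2\log\frac{1}{|\hat f(S)|^2},\qquad L(f)=\sum_S|S|\,|\hat f(S)|^2 .
\]
The influences of a Boolean $f$ are $\Inf^p_i(f)=\Pr[f(x)\ne f(x\oplus e_i)]$, and their sum $\Inf_p(f)$ is the total influence.
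\end{definition}

Parseval's identity gives
\begin{equation}\label{Eq:Level}
L(f)=p(1-p)\sum_i\E\,|f(x^{i\to1})-f(x^{i\to0})|^2 ,
\end{equation}
so $L(f)=q\,\Inf_p(f)$ for Boolean $f$.

Friedgut and Kalai~\cite{FK} conjectured that under the uniform measure, the spectral entropy of a Boolean function is at most a constant multiple of its total influence. Keller, Mossel and Schlank~\cite{KMS} showed that this would imply
\begin{equation}\label{Eq:KMS}
\Ent_p(f)\le c\,p\log(1/p)\,\Inf_p(f),
\end{equation}
and gave a matching lower bound for the property of containing a clique, at the critical probability. A lower bound for all Boolean functions was found by Chang~\cite{Chang}:
\begin{equation}\label{Eq:Chang}
\Ent_p(f)\ge\sum_i\Psi\Big(\sqrt{q(1-q)}\,\Inf^p_i(f)\Big)\ge h(q)\sum_i\Inf_i^p(f)^2,
\end{equation}
where $\Psi(t)=h\big((1+\sqrt{1-4t^2})/2\big)$. Equality holds exactly for the parity functions, which satisfy $\Ent_p(f)=h(q)\Inf_p(f)$. When the influences are small the bound is weak, since $\Psi(t)\sim t^2\log(1/t^2)$ as $t\to0$. In that range one does better with the following simple fact, which is implicit in the normalization of the biased entropy used by O'Donnell and Tan~\cite{OT}.

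\begin{observation}\label{Obs:Easy}
For Boolean $f$ we have $|\hat f(S)|\le\E|u_S|=q^{|S|/2}$. Hence $\Ent_p(f)\ge\log(1/q)\,L(f)$.
\end{observation}

So for $p$ bounded away from $1/2$, no function at all allows an improvement of~(\ref{Eq:KMS}) by more than a constant factor. Each level forces at least $\log(1/q)$ units of entropy, while parity spends $h(q)/q$ units per level. This note is about a third constant, which lies between the two.

\begin{definition}
For $0\le r\le1$, let
\[
\lambda(r)=\Big(\sqrt{p(1-r)}+\sqrt{r(1-p)}\Big)^2,\qquad D(r)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p},
\]
and define
\begin{equation}\label{Eq:Kappa}
\kappa=\kappa(p)=\min_{0\le r\le1}\frac{h(\lambda(r))+D(r)}{\lambda(r)} .
\end{equation}
\end{definition}

We show in Lemma~\ref{Lem:Kappa} that $\log(1/q)<\kappa<h(q)/q$. With $\delta=1-2p$, the three constants behave asymptotically as follows.
\[
\begin{array}{c|ccc}
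 & \log(1/q) & \kappa & h(q)/q\\ \hline
p\to0 & \log(1/p)-1.386\ldots & \log(1/p)-1.048\ldots & \log(1/p)-0.386\ldots\\
p\to1/2 & \delta^2 & 2\delta^2 & 2\delta^2\log(1/\delta)
\end{array}
\]
Our results concern two ways of measuring the spread of the spectrum.

\medskip

\noindent\textbf{The number of coefficients on the high levels.} For $0<w<1$, let $N_p(k,w)$ be the least size of a family $\B$, all of whose members have at least $k$ elements, such that some Boolean function (of any number of variables) has weight at least $w$ on $\B$. Under the uniform measure one set would suffice. For fixed $p<1/2$ and $w$, Observation~\ref{Obs:Easy} and parity place the exponential growth rate of $N_p(k,w)$ between $\log(1/q)$ and $h(q)/q$. Our main result determines the rate for $w<2/\pi$.

\begin{theorem}\label{Thm:Count}
Fix $0<p<1/2$.
\begin{enumerate}
\item There is $C=C(p)$ such that for all $k\ge1$ and $0<w<1$,
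\[
\log N_p(k,w)\ge\kappa k-\big(C+2\log(1/w)\big)k^{1/3}.
\]
\item If $0<w<2/\pi$, then $\log N_p(k,w)\le\kappa k+O_{p,w}(k^{1/3})$.
\item For every $T>0$ there is $w>0$ such that $\log N_p(k,w)\le\kappa k-Tk^{1/3}$ for all large $k$.
\end{enumerate}
\end{theorem}

By the third part, the exponent $1/3$ cannot be reduced. The constant $2/\pi$ disappears if each coefficient is compared with its own level.

\begin{theorem}\label{Thm:Typical}
Fix $0<p<1/2$ and $0<\eta<1$. Let $W_{k,b}(f)$ be the weight of $f$ on the sets $S$ with $|S|\ge k$ and $\hat f(S)^2\ge e^{-b|S|}$.
\begin{enumerate}
\item Every Boolean $f$ satisfies $W_{k,\kappa-\eta}(f)\le\exp(-c\eta^{3/2}k)$, where $c=c(p)>0$.
\item For every large $k$, some Boolean $f$ satisfies $W_{k,\kappa+\eta}(f)\ge1-\eta$.
\end{enumerate}
\end{theorem}

\noindent\textbf{The spectral entropy.} The same constant gives a reverse entropy/influence inequality.

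\begin{theorem}\label{Thm:Entropy}
For $0<p<1/2$, every Boolean function on $\{0,1\}^n_p$ satisfies
\[
\Ent_p(f)\ge4p(1-p)\,\kappa(p)\,\Inf_p(f).
\]
More generally, $\Ent_p(f)\ge\kappa L(f)$ for every complex $f$ with $|f|\equiv1$, and in this larger class $\kappa$ is the best possible constant.
\end{theorem}

We do not know whether $\kappa$ is also the best constant for the entropy of Boolean functions. Theorem~\ref{Thm:Typical} does not decide this, since the remaining weight $\eta$ may dominate both the entropy and the influence. In view of~(\ref{Eq:Chang}), one might guess that parity is extremal for the entropy. This is false for small $p$.

\begin{proposition}\label{Prop:Parity}
For every $0<p\le1/20$ there is a Boolean function with $\Ent_p(f)<h(q)\,\Inf_p(f)$.
\end{proposition}

Our lower bounds use an induction on the coordinates in the manner of Bonami~\cite{Bonami}, applied to the $(2+2\epsilon)$-th powers of the coefficients, as in Han~\cite{Han} and Chang~\cite{Chang}. Chang's one-variable estimate discards the term $D(r)$ by Jensen's inequality. We keep this term and attach an exponential factor to the level. The constructions explain what the term means: it counts the independent copies needed to turn a highly peaked function into a Boolean one.

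The lower bounds are proved in Section~\ref{sec:lower} and the matching examples are built in Section~\ref{sec:examples}. Section~\ref{sec:parity} contains the proof of Proposition~\ref{Prop:Parity}. In Section~\ref{sec:remarks} we show that the moment inequalities behind our bounds are all sharp for Boolean functions, and raise two questions.

\section{Lower Bounds for the Product Measure $\mu_p$}\label{sec:lower}

In this section constants may depend on $p$. For $\epsilon>0$, let $\kappa_\epsilon$ be the largest number such that
\begin{equation}\label{Eq:TwoPoint}
|a|^{2+2\epsilon}+e^{\epsilon\kappa_\epsilon}|b|^{2+2\epsilon}\le\E|a+bu|^{2+2\epsilon}\qquad\mbox{for all }a,b\in\mathbb{R}.
\end{equation}
The right hand side is at least $(a^2+b^2)^{1+\epsilon}$, so $\kappa_\epsilon\ge0$. All our lower bounds come from the next statement.

\begin{proposition}\label{Prop:Moment}
For every $\epsilon>0$ and every $f:\{0,1\}^n_p\to\mathbb{C}$,
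\begin{equation}\label{Eq:Moment}
\sum_Se^{\epsilon\kappa_\epsilon|S|}|\hat f(S)|^{2+2\epsilon}\le\E|f|^{2+2\epsilon}.
\end{equation}
Moreover, there is $C=C(p)>0$ such that $\kappa_\epsilon\ge\kappa-C\epsilon^2$ for all $\epsilon>0$.
\end{proposition}

The absence of a term linear in $\epsilon$ is the reason for the error $k^{1/3}$, rather than $k^{1/2}$, in Theorem~\ref{Thm:Count}.

We begin with functions of one variable. Write $p=\sin^2\alpha$ with $0<\alpha<\pi/4$. The real functions on $\{0,1\}_p$ of norm one are
\[
\psi_\theta(0)=\frac{\cos\theta}{\cos\alpha},\qquad\psi_\theta(1)=-\frac{\sin\theta}{\sin\alpha},\qquad\theta\in\mathbb{R}/2\pi\mathbb{Z}.
\]
Put $r=\sin^2\theta$ and $s=\sin^2(\alpha+\theta)$. Then
\[
\psi_\theta=\cos(\alpha+\theta)-\sin(\alpha+\theta)\,u,\qquad\E[\psi_\theta^2\log\psi_\theta^2]=D(r).
\]
We always have $s\le\lambda(r)$, with equality for $0\le\theta\le\pi/2$. As $h(s)/s$ is decreasing, (\ref{Eq:Kappa}) gives
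\[
F(\theta):=h(s)+D(r)-\kappa s\ge0\qquad\mbox{for all }\theta,
\]
and every minimizer in~(\ref{Eq:Kappa}) corresponds to a zero of $F$ in $[0,\pi/2]$.

\begin{lemma}\label{Lem:Interior}
If $F(\theta)=0$ and $s>0$, then $s<1$ and $r\notin\{0,p,1\}$.
\end{lemma}

\begin{proof}
The function $F$ is continuously differentiable, with
\[
F'(\theta)=\sin(2\alpha+2\theta)\Big(\log\frac{1-s}{s}-\kappa\Big)+\sin(2\theta)\log\frac{r(1-p)}{p(1-r)},
\]
where a summand is read as $0$ if its logarithm is infinite. At a zero of $F$ we have $F'=0$. If $s=1$, then $r=1-p$, so the first summand vanishes and the second does not. Hence $0<s<1$. Now $\kappa\ge h(s)/s>\log\frac{1-s}{s}$, so the first summand is nonzero. Then so is the second, which excludes $r\in\{0,p,1\}$.
\end{proof}

\begin{lemma}\label{Lem:Kappa}
We have $\log(1/q)<\kappa<h(q)/q$. As $\delta=1-2p\to0$, we have $\kappa\sim2\delta^2$. As $p\to0$,
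\[
\kappa=\log(1/p)+2-2\log(1+t_0)+o(1),
\]
where $t_0=3.591\ldots$ solves $t\log t=t+1$.
\end{lemma}

\begin{proof}
At $r=p$ the ratio in~(\ref{Eq:Kappa}) equals $h(q)/q$, and by Lemma~\ref{Lem:Interior} this point is not a minimizer. For the lower bound, write $\psi=a+bu$ and consider
\[
\E[\psi^2\log\psi^2]-a^2\log a^2-b^2\log b^2-\kappa b^2 .
\]
This expression is homogeneous of degree two and equals $F$ on the unit circle, so it is nonnegative. It vanishes at $\psi=-\psi_\theta$, where $\theta\in(0,\pi/2)$ corresponds to a minimizer. There $u\psi>0$, $b=\E[u\psi]$, and $|\psi|$ is not constant because $r\ne p$. We set the derivative in $b$ to zero and apply Jensen's inequality with the density $u\psi/b$:
\[
\kappa+\log b^2=\E\Big[\frac{u\psi}{b}\log\psi^2\Big]>-2\log\frac{\E|u|}{b}=\log\frac{b^2}{q}.
\]

Let $\delta\to0$. The choice $r=1-p$ gives $\kappa\le D(1-p)\sim2\delta^2$. So at a minimizer $h(s)/s=O(\delta^2)$, which forces $1-s=o(\delta^2)$. Thus $\theta=\pi/2-\alpha+o(\delta)$ and $r-p=\delta+o(\delta)$. By Pinsker's inequality, $\kappa\ge D(r)\ge(2-o(1))\delta^2$.

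Let $p\to0$, and put $r=t^2p$. Uniformly for bounded $t$, the ratio in~(\ref{Eq:Kappa}) is
\[
\log(1/p)+1-2\log(1+t)+\frac{2t^2\log t-t^2+1}{(1+t)^2}+o(1).
\]
The derivative of the main term has the sign of $t\log t-t-1$, and its value at $t_0$ is the asserted one. If instead $t\to\infty$, then $\lambda(r)/r\to1$, $\lambda(r)/r\le(1+1/t)^2$ and $D(r)/r\le2\log t$. The ratio is then at least $(h(r)+D(r))/r-o(1)\ge\log(1/p)-o(1)$, which is larger.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Moment}]
Denote the left hand side of~(\ref{Eq:Moment}) by $Z(f)$. For real $f$, write $f=f_0+f_1u(x_n)$, where $f_0$ and $f_1$ do not depend on $x_n$. By induction on $n$ and by~(\ref{Eq:TwoPoint}),
\[
Z(f)=Z(f_0)+e^{\epsilon\kappa_\epsilon}Z(f_1)\le\E\big[|f_0|^{2+2\epsilon}+e^{\epsilon\kappa_\epsilon}|f_1|^{2+2\epsilon}\big]\le\E|f|^{2+2\epsilon}.
\]
For complex $f$, apply this to ${\rm Re}(e^{i\varphi}f)$ and average over $\varphi$.

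We turn to the estimate on $\kappa_\epsilon$. Since $\kappa_\epsilon\ge0$, it is enough to treat small $\epsilon$. Let
\[
G(\theta,\epsilon)=\E|\psi_\theta|^{2+2\epsilon}-(1-s)^{1+\epsilon}-e^{\epsilon\kappa}s^{1+\epsilon}.
\]
We have to show that
\begin{equation}\label{Eq:Goal}
G(\theta,\epsilon)\ge-\big(1-e^{-C\epsilon^3}\big)\,s\,(e^\kappa s)^\epsilon .
\end{equation}
If $s\le e^{-\kappa}$, then $G\ge1-(1-s)-s=0$. So we may work on the compact set $\Theta=\{\theta:s\ge e^{-\kappa}\}$, where it suffices to prove $G\ge-O(\epsilon^3)$ uniformly.

Let $X$ take the values $\log\frac rp$ and $\log\frac{1-r}{1-p}$ with probabilities $r$ and $1-r$. Let $Y$ take the values $\kappa+\log s$ and $\log(1-s)$ with probabilities $s$ and $1-s$. Then $G=\E e^{\epsilon X}-\E e^{\epsilon Y}$ and $\E X-\E Y=F$. Since $t|\log t|^3$ is bounded on $(0,1]$, Taylor's formula gives, uniformly in $\theta$,
\[
G=\epsilon F+\frac{\epsilon^2}{2}\big(\E X^2-\E Y^2\big)+O(\epsilon^3).
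\]
The main point is that both variances are squares of derivatives in $\theta$:
\begin{align*}
{\rm Var}\,X&=r(1-r)\log^2\frac{r(1-p)}{p(1-r)}=\tfrac14\big((\E X)'\big)^2,\\
{\rm Var}\,Y&=s(1-s)\Big(\kappa-\log\frac{1-s}{s}\Big)^2=\tfrac14\big((\E Y)'\big)^2 .
\end{align*}
Consequently,
\[
\E X^2-\E Y^2=F\cdot(\E X+\E Y)+\tfrac14F'\cdot(\E X+\E Y)'=O(F+|F'|).
\]
By Lemma~\ref{Lem:Interior}, $F$ is real analytic near each of its zeros in $\Theta$. As it is nonnegative, $|F'|=O(\sqrt F)$ near each such zero, and by compactness on all of $\Theta$. Therefore
\[
G\ge\epsilon\big(F-C_1\epsilon\sqrt F-C_1\epsilon^2\big)\ge-C_2\epsilon^3
\]
on $\Theta$. This gives~(\ref{Eq:Goal}) with $C=2e^\kappa C_2$ when $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $|f|\equiv1$, so that $Z(f)\le1$ for every $\epsilon>0$.

Suppose that $f$ has weight at least $w$ on a family $\B$ of sets of size at least $k$. By H\"older's inequality,
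\[
w^{1+\epsilon}\le|\B|^\epsilon\sum_{S\in\B}|\hat f(S)|^{2+2\epsilon}\le\big(|\B|e^{-\kappa_\epsilon k}\big)^\epsilon .
\]
Thus $\log|\B|\ge\kappa k-C\epsilon^2k-(1+1/\epsilon)\log(1/w)$. Taking $\epsilon=k^{-1/3}$ proves the first part of Theorem~\ref{Thm:Count}.

Next take $\epsilon=\sqrt{\eta/(2C)}$. Each set counted in $W_{k,\kappa-\eta}(f)$ contributes at least $|\hat f(S)|^2e^{\epsilon\eta k/2}$ to $Z(f)$. This proves the first part of Theorem~\ref{Thm:Typical}.

Finally, Jensen's inequality for the distribution $|\hat f(S)|^2$ gives
\[
1\ge Z(f)\ge\exp\big(\epsilon\kappa_\epsilon L(f)-\epsilon\,\Ent_p(f)\big).
\]
So $\Ent_p(f)\ge\kappa_\epsilon L(f)$, and letting $\epsilon\to0$ proves the inequality in Theorem~\ref{Thm:Entropy}.
\end{proof}

\section{Functions with Few Coefficients on the High Levels}\label{sec:examples}

Fix a minimizer $r$ in~(\ref{Eq:Kappa}) and let $s=\lambda(r)$, so that
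\begin{equation}\label{Eq:Min}
h(s)+D(r)=\kappa s .
\end{equation}
By Lemma~\ref{Lem:Interior}, we have $0<r,s<1$ and $r\ne p$. In particular $D(r)>0$, $D'(r)\ne0$, and $\lambda'(r)=\sin(2\alpha+2\theta)/\sin(2\theta)\ne0$.

The construction has two steps. We first find a real function of $m$ variables which is supported on points with about $rm$ ones, and whose weight lies near level $sm$. We then add up about $e^{mD(r)}$ independent copies of it and take the sign.

\medskip

\noindent\textbf{One block.} We use a test function on a thin Hamming shell, a device familiar from eigenvalue estimates for Hamming balls (see~\cite{FT}). On $\{0,1\}^m_p$, write $|x|=\sum_ix_i$ and $\pi_j=\Pr[|x|=j]$. The functions $v_j=(-1)^j\pi_j^{-1/2}1_{\{|x|=j\}}$ are orthonormal. Let $\ell=m^{1/3}$ and $y_j=(j-rm)/\ell$. For $V\in C_c^\infty(\mathbb{R})$, define
\[
\Phi_V=\ell^{-1/2}\sum_jV(y_j)\,v_j .
\]
By convergence of Riemann sums, $\langle\Phi_U,\Phi_V\rangle\to\langle U,V\rangle_{L^2(\mathbb{R})}$ as $m\to\infty$.

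\begin{lemma}\label{Lem:Airy}
Let $V\in C_c^\infty(\mathbb{R})$ be real, with $\int V^2=1$. As $m\to\infty$, the measure which places mass $\hat\Phi_V(S)^2$ at $(|S|-sm)/\ell$, for each $S$, converges weakly to a probability measure $\nu_V$. This measure has a density, and gives positive mass to every nonempty open interval.
\end{lemma}

\begin{proof}
Let $\N$ be the operator with $\N u_S=|S|u_S$. Equivalently, $\N g=\sum_i(g-\E_ig)$, where $\E_i$ averages over $x_i$. From this and $\pi_{j+1}/\pi_j=\frac{(m-j)p}{(j+1)(1-p)}$ we get
\[
\N v_j=a_jv_j+b_jv_{j+1}+b_{j-1}v_{j-1},
\]
where
\[
a_j=j(1-p)+(m-j)p,\qquad b_j=\sqrt{p(1-p)(j+1)(m-j)} .
\]
Put $\sigma=\sqrt{p(1-p)r(1-r)}$. For $j=rm+O(\ell)$ we have $b_j=\sigma m+O(\ell)$, $b_j-b_{j-1}=O(1)$, and
\[
a_j+b_j+b_{j-1}=m\lambda(j/m)+O(1)=sm+\lambda'(r)\ell y_j+O(1).
\]
Let $U\in C_c^\infty(\mathbb{R})$. Since $y_{j\pm1}=y_j\pm1/\ell$ and $m=\ell^3$, Taylor's formula yields
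\[
(a_j-sm)U(y_j)+b_jU(y_{j+1})+b_{j-1}U(y_{j-1})=\ell\,(AU)(y_j)+O(1),
\]
where
\[
(AU)(y)=\sigma U''(y)+\lambda'(r)\,y\,U(y).
\]
Only $O(\ell)$ indices $j$ contribute. Hence the self-adjoint operator $A_m=(\N-sm)/\ell$ satisfies
\begin{equation}\label{Eq:Approx}
\|A_m\Phi_U-\Phi_{AU}\|_2=O(1/\ell).
\end{equation}

Up to scaling, $A$ is the one-dimensional Stark operator, and we use its classical spectral resolution (see, e.g.,~\cite{AH}). It is essentially self-adjoint on $C_c^\infty(\mathbb{R})$. It is carried to multiplication by $t$ by the unitary map of $L^2(\mathbb{R})$ given by
\[
\tilde U(t)=c\int{\rm Ai}\big(\gamma\,(t/\lambda'(r)-y)\big)\,U(y)\,dy,
\]
where ${\rm Ai}$ is the Airy function, $\gamma$ is the real cube root of $\lambda'(r)/\sigma$, and $c$ is a normalizing constant. Let $\nu_V$ have density $|\tilde V|^2$. Since ${\rm Ai}$ is entire and $V$ has compact support, $\tilde V$ is entire. It is not identically zero, so $\nu_V$ charges every interval.

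To prove convergence, fix $z\in\mathbb{C}\setminus\mathbb{R}$ and $\xi>0$. By essential self-adjointness there is $U\in C_c^\infty(\mathbb{R})$ with $\|(A-z)U-V\|_2\le\xi$. By~(\ref{Eq:Approx}), $\|(A_m-z)\Phi_U-\Phi_V\|_2\le\xi+o(1)$. Both resolvents have norm at most $1/|{\rm Im}\,z|$, so each of the numbers
\[
\langle(A_m-z)^{-1}\Phi_V,\Phi_V\rangle,\qquad\langle(A-z)^{-1}V,V\rangle
\]
is within $\xi/|{\rm Im}\,z|+o(1)$ of $\langle U,V\rangle$. These numbers are the Stieltjes transforms of the measures in the statement. As $\xi$ is arbitrary, the transforms converge. The total masses tend to $1$, and weak convergence follows.
\end{proof}

\noindent\textbf{Many blocks.} Fix $V$ as in Lemma~\ref{Lem:Airy}, and let
\[
\beta=\max\{D'(r)\,y:\ y\in{\rm supp}\,V\}.
\]
The lemma implies $\E\Phi_V\to0$. So its conclusion also holds for the function $\phi$ obtained from $\Phi_V$ by subtracting the mean and normalizing to $\|\phi\|_2=1$. For $y_j\in{\rm supp}\,V$,
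\[
1/\pi_j\le(m+1)e^{mD(j/m)}=O\big(m\,e^{mD(r)+\beta\ell}\big),
\]
and the last bound applies to $\|\phi\|_\infty^2$ as well. Take
\[
M=\big\lceil m^2e^{mD(r)+\beta\ell}\big\rceil
\]
disjoint blocks $x^1,\ldots,x^M$ of $m$ variables each, and define (with $\sgn\,0=1$)
\[
X_a=\frac{\phi(x^a)}{\sqrt M},\qquad f=\sgn(X_1+\cdots+X_M).
\]
Note that $\|X_a\|_\infty=O(m^{-1/2})$. Fix $\tau>0$. For $d\ge1$, let $\B_d$ consist of the sets which meet exactly $d$ blocks, and have between $sm-\tau\ell$ and $sm+\tau\ell$ elements in each of these blocks.

Let $\Gamma$ be a standard Gaussian variable, let $H_d$ be the orthonormal Hermite polynomials, and let $c_d=\E[\sgn(\Gamma)H_d(\Gamma)]$. Then $c_0=0$, $c_1^2=2/\pi$ and $\sum_dc_d^2=1$.

\begin{lemma}\label{Lem:Round}
For each fixed $d\ge1$, the weight of $f$ on $\B_d$ tends to $c_d^2\,\nu_V([-\tau,\tau])^d$ as $m\to\infty$.
\end{lemma}

\begin{proof}
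We use the classical Hermite limit of symmetric statistics (cf.~\cite{RV}), whose proof is short in our case. Let $P_j=\sum_aX_a^j$. The $X_a$ are independent, have mean zero and variance $1/M$, and are uniformly small. So $P_1\to\Gamma$ in distribution, while $P_2\to1$ and $P_j\to0$ for $j\ge3$ in probability. Let $Y_d$ be $\sqrt{d!}$ times the $d$-th elementary symmetric polynomial in $X_1,\ldots,X_M$. Comparing the formal power series
\[
\sum_d\frac{z^dY_d}{\sqrt{d!}}=\exp\Big(zP_1-\frac{z^2P_2}{2}+\frac{z^3P_3}{3}-\cdots\Big),\qquad\sum_d\frac{z^dH_d(\Gamma)}{\sqrt{d!}}=e^{z\Gamma-z^2/2},
\]
we see that $(P_1,Y_d)\to(\Gamma,H_d(\Gamma))$ in distribution. The $Y_d$ are orthogonal and $\|Y_d\|_2\to1$. In particular $fY_d$ is uniformly integrable, and $\E[fY_d]\to c_d$. Hence, for every $d_0$,
\[
\Big\|f-\sum_{d\le d_0}c_dY_d\Big\|_2^2\longrightarrow\sum_{d>d_0}c_d^2 .
\]
The spectrum of $Y_d$ lies on sets that meet exactly $d$ blocks. As $d_0$ is arbitrary, the projection of $f$ on these sets differs from $c_dY_d$ by $o(1)$ in $L^2$. Finally, the fraction of the weight of $Y_d$ that lies on $\B_d$ is the $d$-th power of the weight of $\phi$ on the levels between $sm-\tau\ell$ and $sm+\tau\ell$. Now apply Lemma~\ref{Lem:Airy}.
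\end{proof}

\begin{proof}[Proof of the remaining parts of Theorems~\ref{Thm:Count} and~\ref{Thm:Typical}]
Given a large $k$, let $m$ be the least integer with $sm-\tau\ell\ge k$. Then $sm=k+\tau\ell+O(1)$ and $\ell\sim(k/s)^{1/3}$, and every member of $\B_d$ has at least $dk$ elements. Using $\binom mj\le e^{mh(j/m)}$ and~(\ref{Eq:Min}), we get
\begin{align}\label{Eq:Size}
\begin{split}
\log|\B_1|&\le\log M+mh(s)+|h'(s)|\tau\ell+O(\log m)\\
&=\kappa k+\big(\beta+(\kappa+|h'(s)|)\tau+o(1)\big)\ell .
\end{split}
\end{align}

If $w<2/\pi$, take any $V$, and choose $\tau$ with $\frac2\pi\nu_V([-\tau,\tau])>w$. Lemma~\ref{Lem:Round} and~(\ref{Eq:Size}) give the second part of Theorem~\ref{Thm:Count}.

For the third part take $\tau=1$. Since $D'(r)\ne0$, a translation of $V$ makes $\beta$ as negative as we wish. So we can make the right hand side of~(\ref{Eq:Size}) at most $\kappa k-Tk^{1/3}$ for large $k$. The weight of $f$ on $\B_1$ tends to $\frac2\pi\nu_V([-1,1])$, which is positive by Lemma~\ref{Lem:Airy}. Let $w$ be half of this number.

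For Theorem~\ref{Thm:Typical}, take any $V$, and choose $d_0$ and $\tau$ with
\[
\sum_{d=1}^{d_0}c_d^2\,\nu_V([-\tau,\tau])^d>1-\eta/2 .
\]
For large $k$ we have $|\B_d|\le|\B_1|^d\le e^{(\kappa+\eta/2)dk}$. So the sets $S\in\B_d$ with $\hat f(S)^2<e^{-(\kappa+\eta)|S|}$ have total weight at most $e^{-\eta dk/2}$. After they are removed from $\B_1,\ldots,\B_{d_0}$, a weight of at least $1-\eta$ remains.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{Thm:Entropy}]
Consider $g=e^{iX_1}$, a function of one block. Since $\|X_1\|_\infty\to0$, we have $\|\sqrt M(g-\E g)-i\phi\|_2\to0$. Let $S$ be random with distribution $|\hat g(S)|^2$. Then $v=\Pr[S\ne\emptyset]$ equals $(1+o(1))/M$, and conditionally on $S\ne\emptyset$ we have $|S|/m\to s$ in probability. Therefore $L(g)=vm(s+o(1))$, while the chain rule for entropy gives
\begin{align*}
\Ent_p(g)&\le h(v)+v\Big(\log(m+1)+m\,\E\big[h(|S|/m)\,\big|\,S\ne\emptyset\big]\Big)\\
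&=vm\big(D(r)+h(s)+o(1)\big).
\end{align*}
By~(\ref{Eq:Min}), $\Ent_p(g)\le(\kappa+o(1))L(g)$.
\end{proof}

\section{A Boolean Function with Less Entropy per Level than Parity}\label{sec:parity}

The example equals parity on the tribes event, and is constant off that event. On the event the mean level is slightly higher than that of parity, and the additional levels cost little entropy. For small $p$ this saving outweighs the entropy spent on the event itself.

\begin{proof}[Proof of Proposition~\ref{Prop:Parity}]
Fix $p\le1/20$ and let $t\to\infty$. Divide $n=tM$ variables into $M=\lfloor p^{-t}\rfloor$ blocks of size $t$. Let $K$ be the event that some block consists only of ones. With $\chi(x)=(-1)^{|x|}$, define
\[
g_1=1-1_K,\qquad g_2=\chi\cdot1_K,\qquad f=g_1+g_2 .
\]
Put $B=h(q)/q$ and $J=L(g_1)$. We have to show that $\Ent_p(f)-B\,L(f)<0$ for large $t$.

Let $Q_1(S)=\hat g_1(S)^2/\|g_1\|_2^2$ and $Q_2(S)=\hat\chi(S)^2=q^{|S|}(1-q)^{n-|S|}$. The function $g_1$ is a product, over the blocks, of functions $1-\prod_ix_i$. Expanding $x_i=p+\sqrt{p(1-p)}\,u(x_i)$, we obtain the following description of $Q_1$. The blocks are independent, and each is met with probability $p^t$. When a block is met, the part of $S$ inside it has distribution $\mu_{1-p}$ conditioned to be nonempty. Each block thus contributes $(1-p+o(1))tp^t$ to the mean size of $S$, and $(\log(1/p)+h(p)+o(1))tp^t$ to its entropy. Since $\|g_1\|_2^2\to1/e$, it follows that $J\to\infty$.

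Define $\omega_j(S)=\log(1/Q_j(S))-B|S|$ for $j=1,2$. Both functions are $O(n)$, uniformly in $S$. We claim that
\begin{equation}\label{Eq:Split}
\Ent_p(f)-B\,L(f)\le\sum_S\omega_1(S)\hat g_1(S)^2+\sum_S\omega_2(S)\hat g_2(S)^2+\log2+o(1).
\end{equation}
Call $S$ low if $|S|\le qn/2$, and high otherwise. Each of $g_1$, $\chi$ and $\chi g_1$ is a product over the blocks. So under its normalized spectral distribution, $|S|$ is a sum of $M$ independent variables with values in $[0,t]$. Their means are $o(t)$, $qt$ and $(q+o(1))t$, respectively; the last holds because each factor of $\chi g_1$ is $o(1)$-close in $L^2$ to the corresponding factor of $\chi$. By Hoeffding's inequality, the high part of $g_1$ and the low part of $g_2=\chi-\chi g_1$ have norm $e^{-\Omega(M)}=o(1/n)$. Let $Q$ equal $Q_1/2$ on low sets and $Q_2/2$ on high sets. Its total mass is at most $1$, so $\Ent_p(f)\le\sum_S\hat f(S)^2\log(1/Q(S))$. This gives~(\ref{Eq:Split}).

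By the description of $Q_1$, the first sum in~(\ref{Eq:Split}) equals
\[
\Big(\frac{\log(1/p)+h(p)}{1-p}-B+o(1)\Big)J .
\]
For the second sum, let $a_i=\Pr[x^{i\to0}\in K]$ and $b_i=\Pr[x^{i\to1}\in K,\ x^{i\to0}\notin K]$. As $K$ is increasing, $\mu_p(K)=a_i+pb_i$. By~(\ref{Eq:Level}), $J=p(1-p)\sum_ib_i$ and
\[
L(g_2)=p(1-p)\sum_i(4a_i+b_i)=qn\,\mu_p(K)+(1-4p)J .
\]
Put $\Lambda=\frac1q\log\frac1{1-q}$. Then $\omega_2(S)=\Lambda(qn-|S|)$, so the second sum equals $-(1-4p)\Lambda J$. Substituting $B=\log(1/q)+(1-q)\Lambda$, we arrive at
\[
\frac{\Ent_p(f)-B\,L(f)}{J}\le\log4+\frac{2p}{1-p}\log\frac1p-(2-q-4p)\Lambda+o(1).
\]
For $p\le1/20$, the first two terms add up to less than $1.71$. Also $\Lambda\ge1+q/2$, the product $(2-q-4p)(1+q/2)$ is decreasing in $q$, and $q\le4p$. Hence
\[
(2-q-4p)\Lambda\ge(2-8p)(1+2p)\ge1.76,
\]
and the right hand side above is negative for large $t$.
\end{proof}

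\section{Concluding Remarks}\label{sec:remarks}

\noindent\textbf{The moment inequalities are sharp for Boolean functions.} The constant $\kappa_\epsilon$ was defined through real functions, but restricting~(\ref{Eq:Moment}) to Boolean functions does not improve it, for any $\epsilon>0$.

\begin{claim}
If $\epsilon>0$ and $b>\kappa_\epsilon$, then $Z_b(f)=\sum_Se^{\epsilon b|S|}|\hat f(S)|^{2+2\epsilon}$ is unbounded as $f$ ranges over all Boolean functions.
\end{claim}

\begin{proof}
Put $\rho=2+2\epsilon$. There are a nonzero real function $\psi$ of one variable and $c>0$ such that $Z_b(\psi)=e^c\|\psi\|_\rho^\rho$. Then $Z_b(\psi^{\otimes m})=e^{cm}\|\psi^{\otimes m}\|_\rho^\rho$. The function $\psi^{\otimes m}$ is constant on each of the $m+1$ sets $\{|x|=j\}$, and $Z_b^{1/\rho}$ is a norm. By the triangle inequality, one of these sets, say $K$, satisfies
\[
Z_b(1_K)\ge(m+1)^{-\rho}e^{cm}\mu_p(K).
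\]
Take $M=\lfloor1/\mu_p(K)\rfloor$ blocks, and let $f=1-2\prod_{a=1}^M(1-1_K(x^a))$. For a nonempty $S$ inside one block, $\hat f(S)=2(1-\mu_p(K))^{M-1}\widehat{1_K}(S)$, and the factor in front is at least $2/e$. Summing over these sets,
\[
Z_b(f)\ge(2/e)^\rho M\big(Z_b(1_K)-\mu_p(K)^\rho\big)\ge(2/e)^\rho\Big(\tfrac12(m+1)^{-\rho}e^{cm}-1\Big),
\]
which tends to infinity with $m$.
\end{proof}

For $\epsilon=1$, expanding~(\ref{Eq:TwoPoint}) and minimizing a quadratic in $a/b$ gives $e^{\kappa_1}=\E u^4-\frac23(\E u^3)^2=(4-q)/(3q)$. So every Boolean function satisfies
\[
\sum_S\Big(\frac{4-q}{3q}\Big)^{|S|}\hat f(S)^4\le1,
\]
and with any larger base the sum can be arbitrarily large.

\medskip

\noindent\textbf{Two questions near the uniform measure.} Let $c^*(p)$ be the infimum of $\Ent_p(f)/\Inf_p(f)$ over nonconstant Boolean functions. We have shown that $q\kappa\le c^*(p)\le h(q)$, and that the second inequality is strict for $p\le1/20$. As $p\to0$, both bounds are asymptotic to $4p\log(1/p)$. As $p\to1/2$, they differ by a factor of about $\log(1/\delta)$. What is the order of $c^*(p)$ there? By Theorem~\ref{Thm:Entropy}, a better lower bound must use more than the identity $|f|\equiv1$. The same is true of the entropy/influence conjecture itself, as shown by Schechtman~\cite{Schechtman}.

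At $p=1/2$, parity rules out a reverse inequality for general functions. Is it nevertheless true that $\Ent_{1/2}(f)\ge c\,(\Inf_{1/2}(f)-1)$ for every \emph{monotone} Boolean function, with a universal $c>0$?

\end{document}
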